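# An Almost-Linear-Time CUR Algorithm for Exponential and Fractional Nonlinearities, and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank solvers for nonlinear PDEs must compress matrices such as $1/A$, $\exp(A)$ and $A^\gamma$, where the function acts entrywise on an $n\times s$ matrix stored in factored form. Cross algorithms do this cheaply, but they can miss part of the matrix. We present a CUR algorithm with cross oversampling that attains the best rank-$k$ Frobenius error up to a factor $1+\epsilon$ and an inverse-polynomial tolerance. It assumes no incoherence, symmetry or spectral gap. For entries in a fixed range and slowly growing ranks, its cost is $(n+s)^{1+o(1)}$ for rational functions, odd roots, the exponential, the logarithm, and irrational powers with non-Liouville exponent. The main tool is a polynomial of sublogarithmic degree that measures the distance to the graph of a transcendental function. For even roots, we show that no truly subquadratic algorithm exists under the orthogonal vectors conjecture, even if all entries are close to one. The complexity of compressing $A^\gamma$ therefore depends on the arithmetic of $\gamma$. In time integration, the previous steps remove this obstruction for every algebraic nonlinearity whose branches stay separated.

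## 1. Introduction

Dynamical low-rank approximation [1] solves a matrix differential equation (MDE) $\dot A=\mathcal F(A)$ while storing only a rank-$r$ factorization of $A\in\mathbb R^{n\times s}$. This saves work only if $\mathcal F(A)$ can be compressed at a cost close to $N=n+s$. A non-polynomial nonlinearity generally makes $\mathcal F(A)$ full-rank, and forming it costs at least $ns$ operations.

CUR integrators [2, 3] evaluate only a few rows and columns of the target matrix. Palkar and Babaee [3] stabilize them by also sampling a small cross of additional entries. Their motivating example is the entrywise reciprocal, and their stated targets include exponential and fractional nonlinearities at tight tolerances. Their error bound, however, depends on the exact singular vectors of the target, which the algorithm never sees.

This leaves a basic question. Given the factors of $A$, can a nearly optimal low-rank approximation of $f(A)$ be computed, with a guarantee, in almost-linear time? Black-box sampling cannot do this, because a single unread entry may dominate the error. An algorithm has to use the form of $f$.

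### 1.1 Entrywise Functions of Low-Rank Matrices

A polynomial of degree $p$ in $A$ has rank at most $\binom{r+p}{p}$. Sarlós, Song, Woodruff and Zhang [4] use this to obtain relative-error approximations for monomials. Replacing $f$ by a polynomial also underlies the additive-error method of [5] and the attention algorithm of [6], which is almost linear for bounded entries and $r=O(\log N)$. For $f=\exp$, $n=s$, $r=\log^2N$ and tolerance $1/N$, this rank bound already exceeds $N$. Relative-error algorithms of sublinear cost also exist when the target is positive semidefinite [7].

Truncated Newton iterations are widely used for reciprocals and roots [8]; their convergence theory is local [9]. Thresholded iterations give quasi-optimal ranks for well-conditioned linear equations [10], which include the equation defining $1/A$. To our knowledge, no subquadratic relative-error algorithm was known for $\exp(A)$, $\log(A)$ or irrational powers of a general matrix of polylogarithmic rank.

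### 1.2 Lower Bounds and Auxiliary Polynomials

The closest lower bound is in [4]. It concerns functions that behave like $|x|^p$ near zero, for odd $p$, and hides a sparse matrix in a change of sign. We combine this idea with a known gap construction [11, 12, 13] to reach functions that are analytic on the whole range of the entries.

Our upper bounds borrow from transcendence theory. Polynomials of degree $D$ can be smaller than $e^{-cD^2}$ on the exponential curve, as is known from the work of Hermite and Mahler [14]; see [15] for sharp estimates. We need polynomials that are, in addition, bounded below away from the curve.

### 1.3 Contributions

Let $k$ be the target rank, $\eta$ the additive tolerance, and $\ell=\log(N/\eta)$. Table 1 summarizes the results.

1. We give a CUR algorithm with error factor $1+\epsilon$ for rational functions, odd roots, $\exp$, $\log$ and non-Liouville irrational powers (Theorem 3.5). Its cost is $N^{1+o(1)}$ when $\epsilon$ is fixed, $\eta=N^{-O(1)}$ and $\log(rk)=o(\log^{1/4}N)$.
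2. We prove a conditional quadratic lower bound for even roots (Theorem 3.7). This classifies $A^\gamma$ for every non-Liouville $\gamma>0$, including every positive algebraic exponent (Corollary 3.8).
3. We show that extrapolation from earlier time steps restores near-linear cost for algebraic nonlinearities with separated branches, including square roots (Theorem 3.9).

| Nonlinearity | Cost for fixed $\epsilon$ |
|---|---|
| rational functions; $z^{p/q}$ with $q$ odd | $N\,\mathrm{poly}(r,k,\ell)$ |
| $\log z$; $z^\gamma$ with $\gamma$ irrational and non-Liouville | $N\exp O(\ell^{1/2}\log(rk\ell))$ |
| $e^z$ | $N\exp O(\ell^{2/3}\log^{4/3}(rk\ell))$ |
| $z^{p/q}$ with $p>0$ odd and $q$ even | at least $N^{2-o(1)}$, conditionally |
| simple algebraic functions, with a warm start | $N\,\mathrm{poly}(r,k,\ell)$ |

*Table 1: Cost of near-optimal compression for entries in a fixed compact set.*

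Section 2 presents the algorithm and reduces its analysis to the existence of one polynomial. Section 3 constructs this polynomial for each nonlinearity, proves the lower bound, and treats time integration. Section 4 concludes.

## 2. Methodology

### 2.1 Preliminaries

A matrix has *width* $d$ if it is given as $UV^{\mathrm T}$, where $U$ and $V$ have at most $d$ columns. Functions and powers of the matrices being approximated act entrywise. We write $\|\cdot\|_{\max}$ for the largest absolute entry and $\tau_k(F)$ for the Frobenius distance from $F$ to the matrices of rank at most $k$.

Given probabilities $p_j$, a *sampling matrix* with $c$ columns has independent columns, each equal to $e_j/\sqrt{cp_j}$ with probability $p_j$.

We count operations in exact real arithmetic, with the usual costs for QR and SVD and unit cost for one evaluation of $f$. Implied constants may depend on $f$ and its domain. The auxiliary polynomials do not depend on the input matrices. They are given by explicit formulas, and their coefficients are treated as precomputed.

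### 2.2 Problem setup

Fix $\Omega\subset\mathbb R^m$ and $f:\Omega\to\mathbb R$. The input consists of $A_1,\dots,A_m\in\mathbb R^{n\times s}$, each of width $r$, such that
$$\mathbf a_{ij}=(A_1(i,j),\dots,A_m(i,j))\in\Omega\quad\text{for all }i,j.$$
In a PDE, these matrices hold the solution, its difference quotients and the coefficient fields. The target is $F_{ij}=f(\mathbf a_{ij})$. Given $1\le k\le\min(n,s)$, $0<\epsilon\le1$ and $0<\eta\le1/2$, we seek $\hat F$ of rank at most $k$ with
$$\|F-\hat F\|_F\le(1+\epsilon)\,\tau_k(F)+\eta. \tag{2.1}$$

### 2.3 Residual majorants

The residual of a low-rank candidate $X$ is generally full-rank. We bound its squared entries by the entries of a low-rank matrix.

**Definition 2.1.** Let $K\ge1$. A real polynomial $g(\mathbf a,x)$ is a $(b,K,\delta)$-*majorant* for $f$ if
$$(x-f(\mathbf a))^2\le g(\mathbf a,x)\le K\big[(x-f(\mathbf a))^2+\delta^2\big]$$
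whenever $\mathbf a\in\Omega$ and $|x-f(\mathbf a)|\le b$.

For example, $(ax-1)^2$ is a majorant for $1/a$ on $[1,\kappa]$, with $K=\kappa^2$, $\delta=0$ and any $b$.

**Lemma 2.2.** *If $g$ has degree $D\ge1$ and $X$ has width $R$, then the matrix $G_{ij}=g(\mathbf a_{ij},X_{ij})$ has a factorization of width $(1+mr+R)^D$, computable in $N(1+mr+R)^{O(D)}$ operations.*

*Proof.* The arguments of $g$ are sums of $mr+R$ products of the form $u_iv_j$. Expand $g$ in these products. There are at most $(1+mr+R)^D$ monomials, and each is a function of $i$ times a function of $j$. ∎

To use a majorant, we must keep every entry of $X$ within $b$ of the target. Entrywise clipping would destroy the low rank, so we clip row segments instead. The grouping below follows the outlier-removal idea of Dunagan and Vempala [16].

**Lemma 2.3.** *Let $Z\in\mathbb R^{n\times s}$ have width $d$, and let $\rho>0$. In $N\,\mathrm{poly}(d,\log N)$ operations one can compute $Z'=\mathrm{clip}_\rho(Z)$, of width $d(1+\log_2s)$, such that*
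$$\|Z'\|_{\max}\le\rho\sqrt{8d\log N}$$
*and $\|Z'-E\|_F\le\|Z-E\|_F$ for every $E$ with $\|E\|_{\max}\le\rho$.*

*Proof.* By scaling, take $\rho=1$. Write $Z_{ij}=u_i^{\mathrm T}v_j$ with $\sum_jv_jv_j^{\mathrm T}=I$. For a set $J$ of columns, define
$$H_J=s^{-1}I+\sum_{j\in J}v_jv_j^{\mathrm T}.$$
All values of $\log\det H_J$ lie in an interval of length $\Lambda=d\log N$.

Start with a set $J$ of $\nu$ columns. In one pass, remove every $j$ with $v_j^{\mathrm T}H_J^{-1}v_j>2\Lambda/\nu$, and call the remaining set $J'$. Let $t$ be the sum of $v_j^{\mathrm T}H_J^{-1}v_j$ over the removed indices. Then
$$\det H_{J'}\le e^{-t}\det H_J,\qquad H_{J'}\succeq(1-t)H_J.$$
Repeat with the same $\nu$ until a pass has $t\le1/2$.

The values of $t$ sum to at most $\Lambda$. Hence there are at most $2\Lambda+1$ passes, and at most $\nu/2$ columns are removed. The surviving group $J$ satisfies
$$v_j^{\mathrm T}H_J^{-1}v_j\le4\Lambda/|J|\qquad(j\in J).$$
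Applying the procedure recursively to the removed columns partitions all columns into at most $1+\log_2s$ such groups.

Project each row of $Z$ onto the ball of radius $\sqrt s$. Then project each segment $Z(i,J)$ onto the ball of radius $\sqrt{|J|}$. These balls contain the corresponding parts of $E$, so the distance to $E$ does not increase.

Both projections only rescale $u_i$, so each column group retains width $d$. The rescaled vector $u$ satisfies $u^{\mathrm T}H_Ju\le1+|J|$. By Cauchy–Schwarz, $(u^{\mathrm T}v_j)^2\le8\Lambda$. ∎

### 2.4 Cross oversampling

The next two lemmas are versions of standard sampling results [17, 18, 19]. We prove the forms we need. Refinement by repeated residual sampling goes back to [20].

**Lemma 2.4.** *Let $F=X+E$ with $X=XVV^{\mathrm T}$, where $V$ has between $1$ and $R$ orthonormal columns and $R\ge k$. Suppose that $w_j\ge\|E(:,j)\|^2$ and $\sum_jw_j\le W$, with $W>0$. Let $S$ be a sampling matrix for*
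$$p_j\propto\|V(j,:)\|^2/R+w_j/W$$
*with $c\ge C_0R^2\theta^{-2}\log(2/\beta)$ columns, where $C_0$ is an absolute constant and $\theta,\beta\in(0,1)$. With probability at least $1-\beta$, every orthogonal projector $\Pi$ of rank at most $k$ satisfies*
$$\Big|\,\|(I-\Pi)FS\|_F^2-\|(I-\Pi)F\|_F^2\Big|\le\theta\big(\|(I-\Pi)F\|_F^2+W\big).$$

*Proof.* Stack $V^{\mathrm T}/\sqrt R$ above $E/\sqrt W$ to form $M$, so that $\|M(:,j)\|^2\le2p_j$. Put $\Delta=SS^{\mathrm T}-I$ and $t=\theta/(6R)$.

The matrix $M\Delta M^{\mathrm T}$ is a centered average of $c$ independent matrices of Frobenius norm at most $2$. Its expected Frobenius norm is therefore at most $2/\sqrt c$. Likewise, $\mathrm{tr}(E\Delta E^{\mathrm T})/W$ is a centered average of variables in $[0,2]$. By the bounded-differences inequality, with probability at least $1-\beta$,
$$\|M\Delta M^{\mathrm T}\|_F\le t,\qquad|\mathrm{tr}(E\Delta E^{\mathrm T})|\le tW.$$

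Let $\varphi=\|(I-\Pi)F\|_F$ and $\Gamma=(I-\Pi)XV$, so that $\|\Gamma\|_F\le\varphi+\sqrt W$. The difference to be bounded equals
$$\mathrm{tr}(\Gamma V^{\mathrm T}\Delta V\Gamma^{\mathrm T})+2\,\mathrm{tr}(\Gamma V^{\mathrm T}\Delta E^{\mathrm T})+\mathrm{tr}(E\Delta E^{\mathrm T})-\mathrm{tr}(\Pi E\Delta E^{\mathrm T}).$$
Its absolute value is at most
$$t\big(R\|\Gamma\|_F^2+2\sqrt{RW}\|\Gamma\|_F+W+\sqrt k\,W\big)\le tR\big[(\varphi+2\sqrt W)^2+W\big]\le6tR(\varphi^2+W).\qquad∎$$

**Lemma 2.5.** *Let $Q$ have at most $k$ orthonormal columns, let $M$ have the same number of rows, and let $\alpha,\beta\in(0,1)$. For some $k'=O(k\log k+k/\alpha)$, reading $O(k'\log(2/\beta))$ rows of $M$ suffices to find $Z$ such that, with probability at least $1-\beta$,*
$$\|M-QZ\|_F^2\le(1+\alpha)\|M-QQ^{\mathrm T}M\|_F^2.$$
*The rows of $Z$ are known linear combinations of at most $k'$ rows of $M$.*

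*Proof.* Let $P$ be a sampling matrix with $k'$ columns and $p_i\propto\|Q(i,:)\|^2$. Put $Z=(P^{\mathrm T}Q)^\dagger P^{\mathrm T}M$ and $M_\perp=M-QQ^{\mathrm T}M$. By the matrix Chernoff bound [21], $Q^{\mathrm T}PP^{\mathrm T}Q\succeq I/2$ except with probability $ke^{-k'/(8k)}$. In that event,
$$\|Z-Q^{\mathrm T}M\|_F\le2\|Q^{\mathrm T}PP^{\mathrm T}M_\perp\|_F.$$
Since $Q^{\mathrm T}M_\perp=0$, we have $\mathbb E\|Q^{\mathrm T}PP^{\mathrm T}M_\perp\|_F^2\le(k/k')\|M_\perp\|_F^2$. Thus, with probability at least $0.9$, $Z$ is within $t=\sqrt\alpha\|M_\perp\|_F/3$ of $Q^{\mathrm T}M$.

Make an odd number $O(\log(2/\beta))$ of trials, and keep the one whose median distance to all trials is smallest. With probability at least $1-\beta$, a majority of the trials are within $t$ of $Q^{\mathrm T}M$. The chosen trial is then within $3t$, and the Pythagorean theorem finishes the proof. ∎

**Algorithm 1: CUR with majorant-guided cross oversampling**

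*Input:* the factors of $A_1,\dots,A_m$; a start $X_0$ of width $2k$; a positive bound $\rho\ge\|F-X_0\|_{\max}$; a majorant $g$ with constant $K$.

Set $Y=X_0$, $\alpha=\epsilon/40$, $\theta=\alpha/(2K)$, $R=2k+3k(1+\log_2s)$, $n_{\rm it}=\max\{1,\lceil\log_2(N\rho/\eta)\rceil\}$ and $\beta=\eta/(4n_{\rm it})$. Repeat the following $n_{\rm it}$ times, and return $\hat F=Y$.

1. Set $X=X_0+\mathrm{clip}_\rho(Y-X_0)$, and factor $G_{ij}=g(\mathbf a_{ij},X_{ij})$.
2. Set $w_j=\sum_iG_{ij}$ and $W=\sum_jw_j+\eta^2/4$. Draw $\bar S$ by Lemma 2.4 for $F=X+(F-X)$.
3. Set $w_i'=\sum_jG_{ij}(\bar S\bar S^{\mathrm T})_{jj}$. Draw $\bar P$ by Lemma 2.4 for $(F\bar S)^{\mathrm T}$, using the weights $w'$, the bound $2W$, and an orthonormal matrix whose range contains that of $X$.
4. Evaluate the cross $\bar P^{\mathrm T}F\bar S$, and let $\tilde V$ hold its $k$ leading right singular vectors.
5. Apply Lemma 2.5 to $\tilde V$ and $(F\bar S)^{\mathrm T}$, obtaining $F\bar S\approx U\tilde V^{\mathrm T}$.
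6. Let $Q$ be an orthonormal basis for the range of $U$. Apply Lemma 2.5 to $Q$ and $F$, and set $Y=QZ$.

The matrices $G$ and $F\bar S$ are never formed.

### 2.5 Error analysis

**Theorem 2.6.** *Let $\rho\le e^{O(\ell)}$, and let $g$ be a $(7\rho\sqrt{k\log N},\,K,\,\eta/N)$-majorant of degree $D\ge1$. With probability at least $1-\eta$, Algorithm 1 achieves (2.1). Its output has the form*
$$\hat F=F(:,\mathbf s)\,Z\,F(\mathbf p,:),\qquad\mathrm{rank}\,Z\le k,\qquad|\mathbf p|,|\mathbf s|\le k'=O(k\log k+k/\epsilon).$$
*It evaluates $O(k'\ell^2)$ full rows and columns, and $O(\ell)$ crosses of side $O(K^2k^2\ell^3/\epsilon^2)$. Its cost is*
$$N(rk\ell)^{O(D)}/\epsilon+\mathrm{poly}(K,r,k,\ell,1/\epsilon).$$

*Proof.* Consider a round that starts with error $e=\|F-Y\|_F$. The matrix $Y-X_0$ has width $3k$. By Lemma 2.3, $X$ has width $R$, $\|F-X\|_F\le e$, and
$$\|F-X\|_{\max}\le\rho+\rho\sqrt{24k\log N}\le7\rho\sqrt{k\log N}.$$
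The majorant therefore applies at every entry. Since $ns\le N^2/4$, it gives
$$W\le K(e^2+\eta^2/2). \tag{2.2}$$

The weights $w$ bound the squared column norms of $F-X$, and the weights $w'$ bound the squared row norms of $(F-X)\bar S$. Also $\sum_iw_i'\le2W$, because $p_j\ge w_j/(2W)$. Each of the four randomized calls thus succeeds with conditional probability at least $1-\beta$. Assume that all calls in all rounds succeed.

Write $x\lesssim y$ for $x\le(1+\alpha)y+2\alpha W/K$. By the choice of $\theta$, Lemma 2.4 gives this relation in both directions between a projection error and its sampled version. Together with Lemma 2.5, we obtain
$$\begin{aligned}
\|F-Y_{\rm new}\|_F^2&\le(1+\alpha)\|(I-QQ^{\mathrm T})F\|_F^2,\\
\|(I-QQ^{\mathrm T})F\|_F^2&\lesssim\|(I-QQ^{\mathrm T})F\bar S\|_F^2\le\|F\bar S-U\tilde V^{\mathrm T}\|_F^2\le(1+\alpha)\|F\bar S(I-\tilde V\tilde V^{\mathrm T})\|_F^2,\\
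\|F\bar S(I-\tilde V\tilde V^{\mathrm T})\|_F^2&\lesssim\tau_k(\bar P^{\mathrm T}F\bar S)^2\lesssim\tau_k(F\bar S)^2\lesssim\tau_k(F)^2.
\end{aligned}$$
Combining these inequalities with (2.2) yields
$$e_{\rm new}^2\le(1+\alpha)^6\big(\tau_k(F)^2+8\alpha W/K\big)\le\Big(1+\frac\epsilon4\Big)\tau_k(F)^2+\frac\epsilon4\Big(e^2+\frac{\eta^2}2\Big).$$
Initially $e^2\le ns\rho^2$. After $n_{\rm it}$ rounds,
$$e^2\le\frac{1+\epsilon/4}{1-\epsilon/4}\,\tau_k(F)^2+\frac{\eta^2}6+\frac{\eta^2}4\le(1+\epsilon)\tau_k(F)^2+\eta^2,$$
which implies (2.1).

Steps 5 and 6 give the CUR form. The weights are products of the factored matrix $G$ with vectors. The counts now follow from Lemmas 2.2–2.5, since $R=O(k\ell)$ and both $n_{\rm it}$ and $\log(2/\beta)$ are $O(\ell)$. ∎

Two features of this bound are useful. First, the looseness $K$ of the majorant enlarges only the cross, and not the number of full rows and columns. Second, $\sum_{ij}G_{ij}$ is a computable, deterministic upper bound on $\|F-X\|_F^2$ that accounts for the unread entries.

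## 3. Application Cases

From now on $\Omega$ is compact. A *rational function on $\Omega$* has a denominator with no zero in $\Omega$. Besides algebraic functions, we consider
$$f=f_0+f_1\,\phi(f_2), \tag{3.1}$$
where $f_0,f_1,f_2$ are rational functions on $\Omega$, $f_1$ has no zero in $\Omega$, and $f_2(\Omega)$ lies in a compact interval $\mathcal I$. For logarithms and powers we require $\mathcal I\subset(0,\infty)$. Examples with positive arguments are $a_1e^{-1/a_2}$, $a\log a$ and $a_1a_2^\gamma$.

### 3.1 Algebraic Nonlinearities

A continuous $f$ is *simple algebraic* if some real polynomial $P$ satisfies
$$P(\mathbf a,f(\mathbf a))=0,\qquad\partial_xP(\mathbf a,f(\mathbf a))\ne0\qquad(\mathbf a\in\Omega).$$
It has a *single real branch* if, in addition, $f(\mathbf a)$ is the only real root of $P(\mathbf a,\cdot)$ and the leading coefficient in $x$ has no zero in $\Omega$.

Rational functions have a single real branch. So does (3.1) with $\phi(z)=z^{p/q}$ and $q$ odd, as one sees by clearing denominators in $(x-f_0)^q-f_1^qf_2^p$. For even $q$, the same polynomial shows that $f$ is simple algebraic.

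**Lemma 3.1.** *A simple algebraic function has a $(b_0,O(1),0)$-majorant of constant degree, for some constant $b_0>0$. If it has a single real branch, then it has a $(b,(2+b)^{O(1)},0)$-majorant of constant degree for every $b$.*

*Proof.* Write $P=(x-f(\mathbf a))\,P_1(\mathbf a,x)$, where $P_1$ is a polynomial in $x$ with continuous coefficients. By compactness, $|P_1|\ge c_1>0$ on some tube $|x-f(\mathbf a)|\le b_0$. With a single real branch, $P_1$ has no real zero and is uniformly bounded below for large $|x|$. A bound $|P_1|\ge c_1$ then holds on all of $\Omega\times\mathbb R$. In both cases, take $g=P^2/c_1^2$. ∎

### 3.2 Transcendental Nonlinearities

No nonzero polynomial vanishes on a transcendental graph. We construct instead a function $\Theta(z,x)\ge0$, whose square is a polynomial, such that for some $C\ge1$,
$$\frac{|x-\phi(z)|}{C}-C\delta\le\Theta(z,x)\le C\big(|x-\phi(z)|+\delta\big)\qquad(z\in\mathcal I,\ |x-\phi(z)|\le b). \tag{3.2}$$

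**Lemma 3.2.** *If (3.2) holds and $\Theta^2$ has degree $D\ge1$, then the function (3.1) has a $(b\min_\Omega|f_1|,\ C^4e^{O(D)},\ \delta)$-majorant of degree $O(D)$.*

*Proof.* The polynomial $h=2C^2(\Theta^2+C^2\delta^2)$ is a $(b,6C^4,\delta)$-majorant for $\phi$. Put $y=(x-f_0)/f_1$, so that $y-\phi(f_2)=(x-f)/f_1$. By squaring and scaling a common denominator, choose a polynomial $Q_0\ge1$ on $\Omega$ such that $Q_0f_2$ and $Q_0y$ are polynomials. Then $g=(\max_\Omega f_1^2)\,Q_0^D\,h(f_2,y)$ has the stated properties. ∎

An irrational number $\gamma$ is *non-Liouville* if there are $c_1,\mu>0$ with $\mathrm{dist}(j\gamma,\mathbb Z)\ge c_1j^{-\mu}$ for all integers $j\ge1$. This holds for every algebraic irrational and for almost every real number.

For powers and the logarithm, we sum over all complex branches of $\phi$ with Gaussian weights. The sum is single-valued, and its Laurent coefficients have Gaussian decay.

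**Lemma 3.3.** *Let $\phi(z)=\log z$, or let $\phi(z)=z^\gamma$ with $\gamma$ irrational and non-Liouville. For every $b>0$ and integer $d\ge1$, (3.2) holds with*
$$\deg\Theta^2=O(d),\qquad\delta=e^{-d^2},\qquad C=((2+b)d)^{O(d)}.$$

*Proof.* Write $z=e^w$ with $|w|\le L$, and let $C_*$ denote bounds of the form $((2+b)d)^{O(d)}$. Put $\chi(u)=e^{-\pi u^2}$. For the power, define
$$\Psi(y)=\prod_{|l|\le d}(y-e^{2\pi\mathrm il\gamma})=\sum_j\psi_jy^j,\qquad\Phi(u,x)=\sum_j\psi_jx^j\chi(u+\gamma j).$$
For the logarithm, define
$$\Psi(y)=\prod_{|l|\le d}(y-2\pi\mathrm il),\qquad\Phi(u,x)=\Psi(x+\partial_u)\chi(u).$$
In both cases, $\Phi$ is a real polynomial in $x$ of degree $2d+1$.

For complex $\zeta$, the integral $\int_{\mathbb R}\Phi(u,x)e^{u\zeta}\,du$ equals $e^{\zeta^2/4\pi}\Psi(xe^{-\gamma\zeta})$ for the power and $e^{\zeta^2/4\pi}\Psi(x-\zeta)$ for the logarithm. Poisson summation gives, for $0\le t<1$,
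$$\sum_{\nu\in\mathbb Z}\Phi(\nu+t,x)\,z^{\nu+t}=\sum_{l\in\mathbb Z}e^{(w-2\pi\mathrm il)^2/4\pi}\,\Psi_l\,e^{2\pi\mathrm ilt}. \tag{3.3}$$
Here $\Psi_l=\Psi(xz^{-\gamma}e^{2\pi\mathrm il\gamma})$ or $\Psi_l=\Psi(x-w+2\pi\mathrm il)$, respectively. The Gaussian factor has modulus $e^{w^2/4\pi-\pi l^2}$. We use four estimates.

*(i)* If $|l|\le d$, one factor of $\Psi_l$ has modulus $z^{-\gamma}|x-\phi(z)|$ or $|x-\phi(z)|$, respectively. Hence $|\Psi_l|\le C_*|x-\phi(z)|$.

*(ii)* Since $x$ is real, the remaining factors of $\Psi_0$ are bounded below by their imaginary parts. These have modulus at least $2\pi$ for the logarithm. For the power, their modulus is
$$|\sin2\pi l\gamma|\ge2\,\mathrm{dist}(2l\gamma,\mathbb Z)\ge2c_1(2d)^{-\mu}.$$
Hence $|\Psi_0|\ge|x-\phi(z)|/C_*$.

*(iii)* If $|l|>d$, then $|\Psi_l|\le C_*(|l|/d)^{2d+1}\le C_*e^{3|l|}$. These terms contribute at most $C_*e^{-d^2}$ to the right side of (3.3).

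*(iv)* Once $|u|$ exceeds a constant multiple of $d$, we have $|\Phi(u,x)|\le C_*e^{-\pi u^2/4}$. For the power, this follows from $|u+\gamma j|\ge|u|/2$. For the logarithm, it follows from Cauchy's estimate $|\chi^{(j)}(u)|\le j!\,e^{\pi-\pi(|u|-1)^2}$. Thus, for some integer $J=O(d)$, the terms with $|\nu|>J$ contribute at most $C_*e^{-d^2}$ to the left side of (3.3).

Define the real polynomials
$$p_t(z,x)=\sum_{|\nu|\le J}\Phi(\nu+t,x)\,z^{\nu+J},$$
and let $\Theta^2$ be the mean of $p_t^2$ over $t=j/(2d+1)$, $0\le j\le2d$.

By (iii) and (iv), $z^{t-J}p_t$ differs by at most $C_*e^{-d^2}$ from the sum over $|l|\le d$ in (3.3). By the discrete Parseval identity, (i) and (ii), the root mean square of that sum lies between $|x-\phi(z)|/C_*$ and $C_*|x-\phi(z)|$. Since $1/C_*\le z^{J-t}\le C_*$, we obtain (3.2). ∎

Estimate (ii) uses the fact that no other branch of $\phi$ is real. This fails for the square root.

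The exponential needs a different construction, because a candidate entry $x$ may be zero or negative. We realize $e^z$ as the approximate fixed point of a polynomial contraction.

**Lemma 3.4.** *Let $\phi=\exp$, $\mathcal I=[-L,L]$ with $L\ge1$, and $B=e^L+b$. Let $M,d$ be positive integers with $10L(d+2)\le M$. Then (3.2) holds with*
$$\deg\Theta^2=O\big(M/\sqrt d+d\log B\big),\qquad\delta=e^{-M},\qquad C=2.$$
*The implied constant is absolute.*

*Proof.* Let $\zeta_0,\dots,\zeta_M$ be the Chebyshev points of the first kind on $[0,d]$, with Lagrange polynomials $\lambda_\nu$. Let $\mathcal D$ be the set of complex numbers within distance $2$ of $[0,d]$. We have $|\lambda_\nu|\le2$ on $[0,d]$, and $\mathcal D$ lies inside the Bernstein ellipse of parameter $e^{3/\sqrt d}$. Bernstein's inequality gives
$$|\lambda_\nu|\le2e^{3M/\sqrt d}\quad\text{on }\mathcal D. \tag{3.4}$$
For $\omega\in\mathcal D$ and $|z|\le L$, the Hermite–Genocchi formula gives
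$$\Big|e^{\omega z}-\sum_\nu\lambda_\nu(\omega)e^{\zeta_\nu z}\Big|\le\frac{(L(d+2))^{M+1}e^{L(d+2)}}{(M+1)!}\le e^{-M}. \tag{3.5}$$

Fix an integer $p\ge1$. For an integer $j\in[0,d]$ and a real $\zeta$ with $|\zeta-j|\le1$, define the Taylor remainder
$$\mathcal R_{j,\zeta}\psi=\psi(\zeta)-\sum_{i<p}\psi^{(i)}(j)\frac{(\zeta-j)^i}{i!}.$$
For entire $\psi$, Cauchy's estimate gives $|\mathcal R_{j,\zeta}\psi|\le2^{1-p}\max_{\mathcal D}|\psi|$. Apply this to the function of $\omega$ in (3.5). With $E_p(u)=\sum_{i<p}u^i/i!$, we get
$$\Big|e^{\zeta z}-e^{jz}E_p((\zeta-j)z)-\sum_\nu(\mathcal R_{j,\zeta}\lambda_\nu)\,e^{\zeta_\nu z}\Big|\le e^{-M}. \tag{3.6}$$
By (3.4),
$$\sum_\nu|\mathcal R_{j,\zeta}\lambda_\nu|\le\sigma:=2^{2-p}(M+1)e^{3M/\sqrt d}.$$
Choose $p=O(M/\sqrt d+d\log B)$ so that $\sigma\le(4dB^de^L)^{-1}$.

We now use (3.6) to solve for all the exponentials $e^{\zeta_\mu z}$ at once. Put
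$$j_\mu=\lfloor\zeta_\mu\rfloor,\qquad h_\mu(z,x)=x^{j_\mu}E_p((\zeta_\mu-j_\mu)z),\qquad\Gamma_{\mu\nu}=\mathcal R_{j_\mu,\zeta_\mu}\lambda_\nu.$$
The absolute row sums of $\Gamma$ are at most $\sigma\le1/2$. Hence the vector $\mathbf e=(e^{\zeta_\mu z})_\mu$ satisfies
$$\big\|\mathbf e-(I-\Gamma)^{-1}\mathbf h(z,e^z)\big\|_\infty\le2e^{-M}.$$
Let $v_\nu=\mathcal R_{0,1}\lambda_\nu$, and define
$$H(z,x)=E_p(z)+\mathbf v^{\mathrm T}(I-\Gamma)^{-1}\mathbf h(z,x).$$
This is a real polynomial of degree at most $p+d$. Taking $j=0$ and $\zeta=1$ in (3.6) gives $|H(z,e^z)-e^z|\le2e^{-M}$. For $|x|\le B$, we also have
$$|\partial_xH|\le2\sigma\,dB^de^L\le1/2.$$
By the mean value theorem, $\Theta=|x-H(z,x)|$ satisfies (3.2) with $C=2$. ∎

**Theorem 3.5.** *For each of the following functions, Algorithm 1 with $X_0=0$ achieves (2.1) on every input with probability at least $1-\eta$.*

*(a) If $f$ is simple algebraic with a single real branch, the cost is $N\,\mathrm{poly}(r,k,\ell,1/\epsilon)$.*

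*(b) If $f$ has the form (3.1), with $\phi=\log$ or $\phi(z)=z^\gamma$ for a non-Liouville irrational $\gamma$, the cost is*
$$N\exp\big(O(\ell^{1/2}\log(rk\ell))\big)\,\mathrm{poly}(1/\epsilon).$$

*(c) If $f$ has the form (3.1) with $\phi=\exp$, the cost is*
$$N\exp\big(O(\ell^{2/3}\log^{4/3}(rk\ell))\big)\,\mathrm{poly}(1/\epsilon).$$

*Proof.* Apply Theorem 2.6 with $\rho=1+\max_\Omega|f|$. We need $b=O(\sqrt{k\ell})$ and $\delta\le e^{-\ell}$.

For (a), use Lemma 3.1.

For (b), use Lemmas 3.2 and 3.3 with $d=\lceil\sqrt\ell\,\rceil$. They give $D=O(\sqrt\ell)$ and $K=(k\ell)^{O(\sqrt\ell)}$.

For (c), take $M=\Theta(\ell)$ with a sufficiently large constant, and $d=\lceil(M/\log B)^{2/3}\rceil$. Lemmas 3.2 and 3.4 give $D=O(\ell^{2/3}\log^{1/3}(k\ell))$ and $K=e^{O(D)}$. ∎

### 3.3 Even Roots

The orthogonal vectors problem (OV) takes two sets of $n$ vectors in $\{0,1\}^d$. It asks whether some vector of the first set is orthogonal to some vector of the second. The *OV conjecture* states that for every $\beta>0$ there is a $c_0$ such that no randomized algorithm solves OV with $d\le c_0\log n$ in time $O(n^{2-\beta})$. On a word RAM, it follows from the randomized strong exponential time hypothesis [22]. The reduction below is valid both there and in the arithmetic model of §2.1.

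The next lemma is the Aaronson–Wigderson protocol [11], used as in [12, 13].

**Lemma 3.6.** *Fix $c_0$ and let $n$ be large. From an OV instance one can construct, in $n^{1+o(1)}$ operations, a matrix $T\in\mathbb R^{n\times s}$ with $s=n^{1+o(1)}$, of width $\exp O((\log\log n)^3)$, whose entries lie in $[0,1/\log n]\cup\{1\}$. A row contains a $1$ exactly when the corresponding vector has an orthogonal partner.*

*Proof.* Put $t=\lceil(\log\log n)^2\rceil$ and $h=\lceil d/t\rceil$. Let $\mathbb F$ be a prime field with $\log^2n\le|\mathbb F|\le3\log^2n$. Pad each vector $u$ with zeros and arrange it as a $t\times h$ array. Interpolate its rows at $1,\dots,h$ by polynomials $u_1,\dots,u_t$ over $\mathbb F$ of degree less than $h$.

Since $|\mathbb F|>t$, two vectors $u,v$ are orthogonal exactly when $\sum_iu_iv_i$ vanishes at $1,\dots,h$.

Index the rows of $T$ by $u$. Index the columns by pairs $(v,\mu)$, where $\mu$ is a polynomial of degree at most $2h-2$ that vanishes at $1,\dots,h$. There are $|\mathbb F|^{h-1}=n^{o(1)}$ such polynomials. Define
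$$T(u,(v,\mu))=|\mathbb F|^{-1}\,\#\Big\{\xi\in\mathbb F:\sum_iu_i(\xi)v_i(\xi)=\mu(\xi)\Big\}.$$
This equals $1$ if the two polynomials coincide. Otherwise it is at most $2h/|\mathbb F|\le1/\log n$. Summing over $\xi$ and over the possible values of $(u_1(\xi),\dots,u_t(\xi))$ gives a factorization of width $|\mathbb F|^{t+1}$. ∎

**Theorem 3.7.** *Let $\gamma=p/q$ with $p>0$ odd and $q>0$ even. Consider matrices $A$ of width $r$ with entries in $[1/2,1]$ and $\mathrm{rank}(A^\gamma)\le k$, where $r,k\le\exp((\log\log N)^4)$. Suppose that, for some $\beta>0$, an algorithm using $O(N^{2-\beta})$ operations returns with probability at least $1/2$ a matrix $\hat F$ of width $N^{o(1)}$ with $\|A^\gamma-\hat F\|_F\le1/2$. Then the OV conjecture is false in the same model of computation.*

*Proof.* We may assume $\beta<1$. Take $T$ from Lemma 3.6, with width $r_T$, and call a row *marked* if it contains a $1$. Suppose first that exactly one row is marked. Put
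$$X=\mathbf 1\mathbf 1^{\mathrm T}-2T,\qquad A=X^q.$$
The entries of $X$ lie in $[1-2/\log n,1]\cup\{-1\}$. Since $q$ is even, the entries of $A$ lie in $[1-o(1),1]$. Moreover, $A$ has width $(1+r_T)^q$.

Let $E$ be the indicator matrix of the entries where $T=1$. Since $p$ is odd,
$$A^\gamma=|X|^p=X^p+2E.$$
The matrix $E$ has one nonzero row, so $\mathrm{rank}(A^\gamma)\le(1+r_T)^p+1$.

Run the algorithm, and compute the row norms of $\hat F-X^p$ from the factors in $n^{1+o(1)}$ operations. On success, the marked row has norm at least $3/2$ and every other row has norm at most $1/2$. Check the vector of the largest row directly against the second set.

For a general instance, retain each row of $T$ independently with probability $2^{-j}$ and replace the other rows by zero. Try each $j\le\log_2n+2$, stopping every run at its time bound. If there are $\nu\ge1$ marked rows, some $2^{-j}$ lies in $[1/(4\nu),1/(2\nu)]$. For this $j$, exactly one marked row survives with probability at least $1/8$.

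The direct check excludes false positives. A constant number of repetitions therefore solves OV in $n^{2-\beta+o(1)}$ operations for every $c_0$. ∎

**Corollary 3.8.** *Assume the OV conjecture in the model of §2.1. Let $\gamma>0$ be rational or a non-Liouville irrational. Consider (2.1) for $F=A^\gamma$, with entries of $A$ in $[1/2,1]$, fixed $\epsilon$, $\eta=1/N$ and $r,k\le\exp(\log^{1/5}N)$. If $\gamma$ is rational with even reduced denominator, then no algorithm solves it in $O(N^{2-\beta})$ operations for any $\beta>0$. In every other case, $N^{1+o(1)}$ operations suffice.*

*Proof.* Combine Theorems 3.5 and 3.7. ∎

The matrix $T$ also puts Theorem 3.5(c) in context.

*The admissible range is nearly logarithmic.* Let $L=(\log N)^{1-c}$ with $0<c<1$, $\eta=N^{-O(1)}$ and $\log(rk)=(\log N)^{o(1)}$. Lemma 3.4 with $d=\lceil(\log N)^{2c/3}\rceil$ gives degree $O((\log N)^{1-c/3})$. Compressing $\exp(A)$ with $\|A\|_{\max}\le L$ thus still costs $N^{1+o(1)}$. For $L=2\log(8N)$, however, $\exp(L(T-\mathbf 1\mathbf 1^{\mathrm T}))$ is within $1/16$ of $E$ in the Frobenius norm. Solving (2.1) with $k=1$ and $\eta=1/4$ then reveals a unique marked row, so this case is OV-hard.

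*Accurate matrix-vector products are hard.* Let $p=\lceil3\log n/\log\log n\rceil$. The sum $\sum_{ij}(e^{T_{ij}/p}-1)^p$ is at least $p^{-p}\ge n^{-3-o(1)}$ if a row is marked, and is $o(p^{-p})$ otherwise. It is a combination of the numbers $\mathbf 1^{\mathrm T}\exp(jT/p)\mathbf 1$, $0\le j\le p$, with coefficients of total modulus $2^p$. Thus summing the entries of $\exp(A)$ to accuracy $N^{-4}$ is OV-hard in a regime where near-optimal compression takes almost-linear time.

### 3.4 Application to Time Integration

Let $\mathcal F(\hat A)_{ij}=f(\mathbf a_{ij})$, where the arguments take values in $\Omega$ and are available with width $O(r)$ whenever $\hat A$ has width $r$. As in [2, 3], one step of the integrator compresses
$$B^j=\hat A^j+\Delta t\,F^j,\qquad F^j=\mathcal F(\hat A^j).$$
We ask that this step be as accurate as the truncated SVD, in the sense that
$$\|B^j-\hat A^{j+1}\|_F\le(1+\epsilon)\,\tau_r(B^j)+\eta\,\Delta t,\qquad\mathrm{rank}\,\hat A^{j+1}\le r. \tag{3.7}$$

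**Theorem 3.9.** *For the functions of Theorem 3.5, a CUR matrix satisfying (3.7) can be computed with probability at least $1-\eta$, at the costs stated there with $k=r$. For every simple algebraic $f$, the same holds at cost $N\,\mathrm{poly}(r,\ell,1/\epsilon)$, provided that*
$$\|F^j-F^{j-1}\|_{\max}+\frac{\|B^{j-1}-\hat A^j\|_{\max}}{\Delta t}\le\rho_0:=\frac{b_0}{7\sqrt{r\log N}}, \tag{3.8}$$
*where $b_0$ is the constant of Lemma 3.1.*

*Proof.* The target $B^j/\Delta t$ is generated by $a_0+f(\mathbf a)$, where $a_0$ is an entry of $\hat A^j/\Delta t$. If $g$ is a majorant for $f$, then $g(\mathbf a,x-a_0)$ is a majorant for this function, with the same parameters and no restriction on $a_0$.

For the first claim, apply Theorem 2.6 with $X_0=\hat A^j/\Delta t$ and $\rho=1+\max_\Omega|f|$.

For the second, take $X_0=(2\hat A^j-\hat A^{j-1})/\Delta t$, which has width $2r$. Then
$$\frac{B^j}{\Delta t}-X_0=F^j-F^{j-1}+\frac{B^{j-1}-\hat A^j}{\Delta t}.$$
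By (3.8) and Lemma 3.1, Theorem 2.6 applies with $\rho=\rho_0$. ∎

If (3.7) held at the preceding step, the second term in (3.8) is at most $2\tau_r(B^{j-1})/\Delta t+\eta$. After one accurate initial step, the guarantee therefore continues for as long as
$$\|F^j-F^{j-1}\|_{\max}+2\tau_r(B^{j-1})/\Delta t+\eta\le\rho_0,$$
with failure probability at most $\eta$ per step. The start needs to be close only entrywise. Its Frobenius error may be as large as $\rho_0\sqrt{ns}$.

The simplicity of the root cannot be dropped from the warm-start argument. For $f=a_1\sqrt{a_2}$ on $[0,1]\times[1/2,1]$ and $a_1\equiv\rho$, the zero matrix is a start of accuracy $\rho$. Solving (2.1) with $\eta=\rho/2$ is nevertheless the problem of Theorem 3.7.

## 4. Conclusions

Reciprocals, odd roots, exponentials, logarithms and almost all powers of a low-rank matrix can be compressed to nearly the accuracy of the SVD in almost-linear time. A polynomial in the input and the current approximation locates the residual, and cross oversampling absorbs the looseness of that bound. For even roots, a second real branch can hide an entry, and the problem is conditionally quadratic. A sufficiently accurate previous time step identifies the correct branch.

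The bounds are asymptotic and assume exact arithmetic, and we make no claim about practical running times. We have not classified Liouville exponents, the pure power $A^{-1/2}$ without a warm start, or sums of several transcendental terms when only the sum is nearly low-rank. It also remains open whether the overhead for the exponential can be made polynomial in $r$, $k$ and $\ell$.
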